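# Cumulant Peculiarity Factor and Its Application in High-Dimensional Outlier Ranking

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The peculiarity factor (PF) and the local peculiarity factor (LPF) judge how rare a record is from its distances to a sample. We ask whether this is possible when the number $d$ of attributes is large. For categorical records with the Hamming distance, we prove that every score that increases with the distances needs $e^{\Omega(d)}$ records, even for independent attributes. We then introduce the cumulant peculiarity factor (CPF), a fixed signed combination of a few cumulants of the same distances. We assume a zero-freeness condition, which holds for uniformly positive Markov chains, weakly coupled graphical models and noisy determinantal measures. Under it, the CPF recovers the probability of every record within a factor $1+O(1/d)$ from $d^{O(\log d)}$ records. On this class every method needs $d^{\Omega(\log d)}$ records, even if it reads all attribute values. Under an additional variance bound, polynomially many records suffice to order typical pairs at the scale $\sqrt d$ of log-probability. Finally, quasi-polynomially many distances determine the probability of a record under any mixture of a fixed number of zero-free distributions with weights at least $1/d$. No separation between the components is needed.

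**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data mining

**General Terms:** Algorithms, Theory

**Keywords:** peculiarity factor, distance concentration, zero-free region, sample complexity, outlier detection

## 1. INTRODUCTION

A record may be called peculiar because it is improbable, or because it is far from the other records. Distance-based outlier detection uses the second property to find the first. It therefore matters when an ordering computed from distances agrees with the ordering by probability, the usual target of anomaly ranking [7].

Yang, Zhong, Yao and Wang [22] studied this question for one attribute. They proved that the PF, the sum of the distances to all records, orders the points of a normal distribution correctly, and observed that it fails for a mixture of two normals. Their remedy, the LPF, keeps only the nearest records. For several attributes they proposed adding the attribute scores, without proving that the sum describes the joint distribution.

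Later work treats nearest neighbor scores of whole records [21]. These scores are asymptotically consistent in fixed dimension [23]. The population LPF is, up to normalization, the distance to a measure [6]. Its sampling error has dimension-free bounds [12], but those bounds compare the score with its population value rather than with the density. In high dimension the distances concentrate [4], and so do the usual scores [2]. This is often taken to mean that distances no longer reveal density.

We show that for a large nonparametric class they do reveal it, even when no sample record is near the query. The information lies in the higher cumulants of the distances, and no increasing function of the distances can extract it in general. We extract it with an explicit formula whose first term is the PF, and we prove matching lower bounds. We then treat overlapping mixtures, the situation that motivated the LPF. To our knowledge, these are the first subexponential guarantees of this kind for scores that see only the distances from the query. For parametric subfamilies, algorithms that read the attribute values already have polynomial guarantees [11, 13, 17], and we do not improve on those.

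Our formula applies Barvinok's interpolation method [3] to the generating function of the distance, with coefficients estimated from data. The hypothesis is related to complete analyticity [10] and sector stability [1]. Hamming generating functions were used in population recovery [20], where the error is additive. Polynomial extrapolation to an inverse covariance appears in [14]. Interpolation does not apply to mixtures, whose generating functions may have zeros. For them we prove a propagation lemma using the Wronskian elimination of Borel and Cartan, in the spirit of the Turán–Nazarov inequality [18].

Section 2 analyzes the existing factors, introduces the CPF and treats mixtures. Section 3 gives examples and lower bounds, and Section 4 concludes. The proofs are in the Appendix.

## 2. CUMULANT PECULIARITY FACTOR

Except in Theorem 5, a record is an element of $\{1,\dots,q\}^d$ with $q,d\ge2$, and $D(x,y)$ is the number of attributes on which $x$ and $y$ differ. The sample $Z_1,\dots,Z_n$ and two further records $X,Y$ are drawn independently from a distribution $p$. A larger score means a more peculiar record.

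### 2.1 Peculiarity Factor and Local Peculiarity Factor

**Definition 1.** *A* distance score *has the form $f(x)=S(D(x,Z_1),\dots,D(x,Z_n))$ for a fixed function $S$. It is* monotone *if $S$ is symmetric and nondecreasing in each argument.*

The record PF of [22] with unit weights is $\sum_iD(x,Z_i)$, which is monotone. So is the LPF of the record distance, for any number of neighbors and any increasing transformation of $D$. So are the score of [21] and the negative of a kernel density estimate with a decreasing kernel.

Probabilities are exponentially small in high dimension, so we state the sensitivity notion of [22] on a logarithmic scale.

**Definition 2.** *A score $f$ is* $\Delta$-sensitive *if $f(x)<f(y)$ for all $x,y$ with $\log p(x)-\log p(y)>\Delta$. It is* $\epsilon$-accurate *if*
$$\Pr\{\log p(X)-\log p(Y)>\epsilon\sqrt d,\ \ f(X)\ge f(Y)\}\le\epsilon,$$
*where the probability includes the sample.*

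The scale $\sqrt d$ is the usual size of the fluctuations of $\log p(X)$. For an $\epsilon$-accurate score, the expected Kendall's tau against $-p$ is at least
$$1-4\epsilon-2\Pr\{|\log p(X)-\log p(Y)|\le\epsilon\sqrt d\}.$$

**Theorem 1.** *There is $c>0$ such that the following holds for large even $d$. Let the attributes be independent bits, half with mean $1/3$ and half with mean $1/10$. There is a set of pairs $(x,y)$, of probability at least $c$, on which $\log p(x)-\log p(y)>\sqrt d$. For each such pair and each $n\le e^{cd}$, with probability at least $0.9$ all monotone scores have $f(x)\ge f(y)$.*

The conclusion holds for all monotone scores at once, so tuning the number of neighbors cannot help. Adding attribute scores fails for a different reason.

**Example 1.** Let the bits form a stationary Markov chain that switches with probability $1/3$. Complementing all bits preserves $p$. For any score $f(x)=\sum_jf_j(x_j)$, it reverses the sign of $f(x)-f(y)$. Hence the record LPF of [22] misorders at least half of the pairs with any given probability gap, whatever the sample size.

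### 2.2 Cumulant Peculiarity Factor

Consider the generating function
$$G_x(w)=\mathbb E\,(1-w)^{D(x,X)}=\sum_j m_j(x)w^j,\qquad m_j(x)=(-1)^j\,\mathbb E\binom{D(x,X)}{j}.$$
Its first coefficients are moments of the distance, while $G_x(1)=p(x)$. We therefore want to continue it from $0$ to $1$. For $0<\theta\le1$, let $U_\theta$ be the set of complex numbers at distance less than $\theta$ from $[0,1]$.

**Definition 3.** *The distribution $p$ is* $\theta$-zero-free *if, for every record $x$,*
$$G_x(w_1,\dots,w_d)=\mathbb E\prod_{j:\,X_j\ne x_j}(1-w_j)\ne0\quad\text{on }U_\theta^d .$$
*It is* $V$-concentrated *if $\operatorname{Var}h(X)\le Vd$ for every real $h$ with $|h(x)-h(y)|\le D(x,y)$.*

Both conditions limit the dependence between attributes without prescribing a model. Section 3.1 gives examples.

**Definition 4.** *Fix $\theta$ and an order $k$. Put $L=4/\theta$ and*
$$\psi(u)=-L^{-1}\log\big(1-(1-e^{-L})u\big).$$
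*Let $\beta_j$ be the sum of the coefficients of $u^0,\dots,u^k$ in $\psi(u)^j$. Expand*
$$\log\Big(\frac1n\sum_{i=1}^n(1-w)^{D(x,Z_i)}\Big)=\sum_{j\ge1}\hat c_j(x)w^j .$$
*The* cumulant peculiarity factor *of $x$ is*
$$CPF_k(x)=-\sum_{j=1}^k\beta_j\,\hat c_j(x). \tag{1}$$

The number $(-1)^jj!\,\hat c_j$ is the $j$th factorial cumulant of the observed distances. In particular, $CPF_1$ is a positive multiple of the PF. The weights depend on neither the data nor $d$.

**Theorem 2.** *There is $C=C(\theta)$ such that the following holds. Let $p$ be $\theta$-zero-free and $1/d\le\Delta\le d$. Let $k=\lceil C\log(2d/\Delta)\rceil$ and $n\ge d^{Ck}\log q$. With probability at least $1-e^{-d}$,*
$$|CPF_k(x)+\log p(x)|\le\Delta/2\quad\text{for all }x.$$
*In particular, $CPF_k$ is then $\Delta$-sensitive.*

Thus $d^{O(\log d)}$ distances determine an exponentially small probability to small relative error. For ordering typical pairs, a bounded order is enough.

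**Theorem 3.** *There is $C=C(\theta,V)$ such that the following holds. Let $p$ be $\theta$-zero-free and $V$-concentrated, and let $0<\epsilon\le1/2$. If $k=\lceil C\log(1/\epsilon)\rceil$ and $n\ge d^{Ck}$, then $CPF_k$ is $\epsilon$-accurate.*

At a bounded order, the bias of the CPF may be proportional to $d$. It is nearly the same for most records, so it cancels in comparisons.

### 2.3 Distributions with Several Peaks

A mixture of zero-free distributions need not be zero-free. Moreover, the distances from $x$ to different components may overlap completely. The moments of the distance nevertheless determine $p(x)$.

**Theorem 4.** *For every $s$ there is $A=A(s)$ such that the following holds for $d\ge d_0(s,\theta)$ and $n\ge\exp((\log d)^A)\log q$. There is a distance score $f$ such that, for every mixture $p$ of at most $s$ $\theta$-zero-free distributions with weights at least $1/d$, with probability at least $1-e^{-d}$,*
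$$|f(x)+\log p(x)|\le1/d\quad\text{for all }x.$$
*Each value of $f$ takes $O(nd)+\exp((\log d)^A)$ arithmetic operations.*

For numerical records, take $D(x,y)=|x-y|^2$ and replace $(1-w)^D$ by
$$(1-w)^{-d/2}\exp\Big(-\frac{wD}{2(1-w)}\Big). \tag{2}$$
This gives a high-dimensional answer for both examples of [22].

**Theorem 5.** *Fix $s$ and $\kappa\ge1$, and let $d$ be large. Let $p$ be a mixture of at most $s$ normal densities on $\mathbb R^d$. Suppose the weights are at least $1/d$, the means have norm at most $d$, and all covariance eigenvalues lie in $[1/\kappa,\kappa]$.*

*(a) For $n\ge\exp((\log d)^{A(s)})$, there is a distance score $f$, not depending on $p$, such that for each $|x|\le2d$ we have $|f(x)+\log p(x)|\le1/d$ with probability at least $1-1/d$.*

*(b) If $s=1$ and $d^{-1/2}\le\epsilon\le1/2$, the conclusion of Theorem 3 holds for the CPF formed from (2), with $\theta=1/(2\kappa^2)$ and $C=C(\kappa)$.*

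### 2.4 A CPF based Outlier Detection Algorithm

Theorem 2 holds for all $x$ simultaneously, so it applies to the sample records themselves. Once the weights are known, Algorithm 1 takes $O(nd+dk+k^2)$ operations per record.

**Algorithm 1** CPF-Outlier

```
Input: records Z_1,...,Z_n, parameters θ and k, a number t.
Output: t outliers.
for each record x do
    tabulate the distances D(x,Z_i)
    for j = 1 to k do
        m_j = (-1)^j * (average over i of binom(D(x,Z_i), j))
        c_j = m_j - (1/j) * sum_{0<l<j} l * c_l * m_{j-l}
    compute CPF(x) from c_1,...,c_k by Eq. (1)
Return the t records with the largest CPF values.
```

## 3. EXAMPLES AND LOWER BOUNDS

### 3.1 Zero-Free Distributions

A law on $\{0,1\}^d$ is *strongly Rayleigh* if its generating polynomial has no zero when all variables have positive imaginary part. Determinantal measures and random spanning trees are examples [5].

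**Proposition 1.** *The following distributions are $\theta$-zero-free and $V$-concentrated, with $\theta,V$ depending only on $\eta\in(0,1/2]$ and, in (c), on $r$.*

*(a) A strongly Rayleigh vector whose bits are flipped independently with probability $\eta$.*

*(b) A Markov chain, possibly inhomogeneous, whose initial and transition probabilities are all at least $\eta$.*

*(c) A law proportional to $\prod_j\pi_j(x_j)\prod_I(1+g_I(x_I))$. Here the $\pi_j$ are probability vectors with entries at least $\eta$, each set $I$ has at most $r$ attributes, each attribute lies in at most $r$ sets, and $|g_I|\le c(r)$ for a small constant $c(r)$.*

The CPF is not told which family applies, the order of the chain, or the sets $I$.

### 3.2 Lower Bounds

**Theorem 6.** *There are $c,\epsilon_0>0$ such that, for large $d$ and $d^{-1/2}\le\epsilon\le\epsilon_0$, the following holds. For some law of independent bits with means in $[1/4,1/3]$, no distance score with $n\le d^{c\log(1/\epsilon)}$ is $\epsilon$-accurate.*

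**Theorem 7.** *There is $c>0$ such that the following holds for large $d$ and $n\le d^{c\log d}$. For any rule that builds a score from the full sample, there is a $1/3$-zero-free law on $d$ bits for which the score fails to be $\sqrt d$-sensitive with probability at least $1/3$.*

So for $1/d\le\Delta\le\sqrt d$, discarding everything except the distances costs only a constant factor in the exponent. Table 1 collects the results.

**Table 1: Sample sizes for binary records.** Here $\theta\le1/10$, $V\ge1$ and $s$ are fixed, $\epsilon\ge d^{-1/2}$ is small, and sensitivity is required with probability $3/4$.

| Goal | Class | Monotone scores | Distance scores | All methods |
|---|---|---|---|---|
| $\epsilon$-accurate | zero-free, concentrated | $e^{\Omega(d)}$ | $d^{\Theta(\log(1/\epsilon))}$ | not determined here |
|1-sensitive | zero-free | $e^{\Omega(d)}$ | $d^{\Theta(\log d)}$ | $d^{\Theta(\log d)}$ |
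| 1-sensitive | mixtures of Theorem 4 | $e^{\Omega(d)}$ | $e^{(\log d)^{\Theta(1)}}$ | $e^{(\log d)^{\Theta(1)}}$ |

## 4. CONCLUSIONS

For zero-free distributions and the mixtures considered here, rarity can be computed from distances with quasi-polynomially many records. Monotone scores such as the PF and the LPF need exponentially many. The results are asymptotic, and we report no experiments. The constants in Theorems 2 and 3 grow exponentially in $1/\theta$. The best exponent in Theorem 4, and numerical attributes beyond normal mixtures, remain open.

## APPENDIX

Constants $c,C$ may change from line to line and depend only on the fixed parameters of the statement. A sum of independent bits has a log-concave mass function, whose mode is within $1$ of its mean [8].

**The Proof of Theorem 1:** Let $M>25$ be a constant chosen below. Consider pairs in which $y$ has $u$ more ones than $x$ in the second half, and $x$ has $v$ more ones than $y$ in the first half, where
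$$M\sqrt d\le u\le2M\sqrt d,\qquad 3u\le v\le3.1u .$$
By the central limit theorem, these pairs have probability bounded below. For them,
$$\log p(x)-\log p(y)=u\log9-v\log2\ge0.04u>\sqrt d.$$

The distribution function $H_x$ of $D(x,Z_1)$ depends only on the two counts of ones in $x$. Define a *move* as turning three ones of the first half into zeros and one zero of the second half into a one. We pass from the counts of $x$ to those of $y$ by $u$ moves, followed by deleting $v-3u$ ones from the first half. The deletions only increase the distribution function.

Fix a move. The four attributes involved contribute $W$ to the distance before it and $W'$ after it, with $\mathbb EW=2.1$ and $\mathbb EW'=1.9$. Let $R$ be the contribution of the other attributes and $\pi$ its mass function. The distribution function at $r$ increases by
$$\sum_{i=0}^3\big(\Pr\{W>i\}-\Pr\{W'>i\}\big)\pi(r-i). \tag{3}$$

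Reweighting $\pi(r)$ by $1.01^{\pm r}$ gives another sum of independent bits. Its mean, and hence its mode, moves up or down by at least $c_1d$. By unimodality, consecutive values of $\pi$ differ by a factor of at most $1.01$ within $c_1d/2$ of $\mathbb ER$. All means met along the way differ by $O(\sqrt d)$. Thus (3) is at least $0.1\pi(r)$ for every $r$ in
$$J=\{r:|r-\mathbb ED(x,Z_1)|\le c_1d/4\}.$$

By Chebyshev's inequality, on each side of a median of $R$, the median included, there is mass at least $1/4$ within $\sqrt d$ of the mean. Unimodality gives $\pi\ge1/(12\sqrt d)$ at the median. A log-concave law has monotone hazard rates, so
$$\pi(r)\ge\min(\Pr\{R\le r\},\Pr\{R\ge r\})/(12\sqrt d).$$
For $r\in J$, any value $H$ between the old and new distribution functions satisfies $H\le\Pr\{R\le r\}$ and $1-H\le5\Pr\{R\ge r\}$. Each move therefore increases $\operatorname{logit}H=\log(H/(1-H))$ by at least $c_2/\sqrt d$, where $c_2$ is absolute. Hence
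$$\operatorname{logit}H_y\ge\operatorname{logit}H_x+c_2M\quad\text{on }J. \tag{4}$$

Write the sorted distances from $x$ as $H_x^{-1}(T_i)$, where the $T_i$ are uniform order statistics. Write those from $y$ as $H_y^{-1}(T_i')$. Jointly in $i$, the ratio $T_i/(1-T_i)$ is distributed as the sum of the first $i$ of $n+1$ independent exponentials divided by the sum of the rest. By the strong law of large numbers, there is an absolute $M'$ such that, with probability at least $0.97$,
$$\Big|\operatorname{logit}T_i-\log\frac i{n+1-i}\Big|\le M'\quad\text{for all }i.$$
The same holds for the $T_i'$. By Hoeffding's inequality, all distances from $x$ lie in $J$ with probability $1-o(1)$ when $n\le e^{cd}$.

Choose $M\ge2M'/c_2$. On these three events, (4) shows that each sorted distance from $y$ is at most the corresponding one from $x$. ■

**Lemma 1.** *Let $p$ be $\theta$-zero-free and let $F_x=\log G_x$, with $F_x(0)=0$. On $U_{\theta/2}$,*
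$$|F_x'|\le2d/\theta,\qquad|F_x|\le3d/\theta,\qquad|F_x-F_y|\le6D(x,y)/\theta .$$

*Proof.* The multivariate $G_x$ has a holomorphic logarithm on the convex set $U_\theta^d$. It is affine in $w_j$, and its root in $w_j$, if any, lies outside $U_\theta$. So $|\partial_j\log G_x|\le2/\theta$ on $U_{\theta/2}^d$. Since $|w|\le3/2$, the first two bounds follow.

If $x$ and $y$ differ only in attribute $j$, the two logarithms coincide when $w_j=0$. Integrating in $w_j$ gives the third bound. ■

**Lemma 2.** *(a) Let $F=\sum_jc_jw^j$ be holomorphic on $U_{\theta/2}$ with values in a Banach space, $F(0)=0$ and $\|F\|\le H$. Then*
$$\Big\|F(1)-\sum_{j=1}^k\beta_jc_j\Big\|\le CHe^{-ck}.$$

*(b) Suppose $m_0=\hat m_0=1$, $|m_j|\le b^j$ and $|\hat m_j-m_j|\le\delta b^j$ for $1\le j\le k$, where $\delta\le1\le b$. Let $c_j$ and $\hat c_j$ be the coefficients of the logarithms of the two series. Then*
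$$\Big|\sum_{j=1}^k\beta_j(\hat c_j-c_j)\Big|\le2\delta(4b)^k.$$

*Proof.* (a) This is the change of variable in [3, Section 2.2]. Put $R=(1-e^{-L-1})/(1-e^{-L})>1$. For $|u|\le R$, we have $\operatorname{Re}\psi\in[-1/L,1+1/L]$ and $|\operatorname{Im}\psi|\le\pi/(2L)$, so $\psi(u)\in U_{\theta/2}$. The $i$th coefficient of $F\circ\psi$ therefore has norm at most $HR^{-i}$. These coefficients sum to $F(\psi(1))=F(1)$, and those with $i\le k$ sum to $\sum_{j\le k}\beta_jc_j$.

(b) Truncate both series at degree $k$, which leaves $c_j$ and $\hat c_j$ unchanged for $j\le k$. On $|w|\le1/(4b)$, both truncations are within $2/3$ of $1$ and within $\delta/3$ of each other. Their logarithms differ by at most $\delta$, so $|\hat c_j-c_j|\le\delta(4b)^j$. Finally, $0\le\beta_j\le1$, because $\psi$ has nonnegative coefficients with sum $1$. ■

**The Proof of Theorem 2:** Let $c_j(x)$ be the coefficients of $F_x$, and put
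$$e(x)=\log p(x)-\sum_{j\le k}\beta_jc_j(x).$$
Lemmas 1 and 2(a) give $|e(x)|\le Cde^{-ck}\le\Delta/4$.

Take $\delta=\Delta/(8(4d)^k)$ and note that $0\le\binom Dj\le d^j$. By Hoeffding's inequality, the empirical coefficients satisfy $|\hat m_j(x)-m_j(x)|\le\delta d^j$ for all $x$ and $j\le k$, except with probability $2kq^de^{-2n\delta^2}\le e^{-d}$. Lemma 2(b) then bounds the sampling error by $\Delta/4$. ■

**The Proof of Theorem 3:** By Lemma 1 and concentration, the map $w\mapsto F_X(w)-\mathbb EF_X(w)$ has norm at most $C\sqrt d$ in $L^2(p)$ on $U_{\theta/2}$. Lemma 2(a) in this space gives $\operatorname{Var}e(X)\le Cde^{-2ck}$. Hence
$$\Pr\{|e(X)-e(Y)|>\epsilon\sqrt d/2\}\le Ce^{-2ck}/\epsilon^2\le\epsilon/2 .$$
Apply Hoeffding's inequality and Lemma 2(b) conditionally on $X$ and $Y$. Both sampling errors are at most $\epsilon\sqrt d/4$, except with probability $\epsilon/2$. Outside these two events, every gap larger than $\epsilon\sqrt d$ is ordered correctly. ■

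The next lemma is the main step for mixtures. The terms of the sum vary by exponentially large factors, yet relative smallness propagates with only a polylogarithmic loss in the exponent.

**Lemma 3.** *For every integer $m\ge0$ and every $A\ge1$ there is $A'=A'(m,A)\ge1$ with the following property. Let $0<\theta'<\theta\le1$, let $B\ge B_0(m,A,\theta,\theta')$, and put $\ell=\log B$. For $a=1,\dots,m$, let $F_a$ and $h_a$ be holomorphic on $U_\theta$, with $F_a(0)=0$, $|F_a'|\le B$ and $|h_a|\le1$. Put*
$$E=\sum_ah_ae^{F_a},\qquad M=\max_a|e^{F_a}| .$$
*If $|E|\le\exp(-\ell^{A'})$ on $|w|\le1/B$, then $|E|\le\exp(-\ell^A)M$ on $U_{\theta'}$.*

*Proof.* We use induction on $m$. For $m=0$ we set $E=M=0$, and there is nothing to prove. For $m\ge1$, fix $\theta'<\theta_1<\theta_2<\theta$ and put
$$A_1=1+\max\{A,\ A'(m-1,A+1)\},\qquad A'=1+\max\{A_1+3,\ A'(m-1,A_1+3)\}.$$
Note that $e^{-1}\le|e^{F_a}|\le e$ on $|w|\le1/B$.

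*Case 1: some $h_b$ satisfies $|h_b|\le\exp(-\ell^{A_1})$ on $U_{\theta_1}$.* Then $|E-h_be^{F_b}|\le\exp(-\ell^{A_1-1})$ on $|w|\le1/B$. By induction it is at most $\exp(-\ell^{A+1})M$ on $U_{\theta'}$. Adding back the omitted term proves the claim.

*Case 2: every $|h_b|$ exceeds $\exp(-\ell^{A_1})$ somewhere in $U_{\theta_1}$.* Map $U_\theta$ conformally onto the unit disc, sending such a point to $0$. Then $U_{\theta_1}$ lands in a fixed smaller disc. By Jensen's formula, $h_b$ has at most $C\ell^{A_1}$ zeros in a slightly larger one. Divide by their Blaschke product and apply Harnack's inequality to minus the logarithm of the modulus of the quotient.

Doing this for all $b$ gives a set $\mathcal Z$ of at most $C\ell^{A_1}$ points such that
$$|h_b(w)|\ge(B^{-2}/C)^{C\ell^{A_1}}\ge\eta:=\exp(-\ell^{A_1+2}) \tag{5}$$
for all $b$ and all $w\in U_{\theta_1}$ at distance at least $B^{-2}$ from $\mathcal Z$.

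Put $u_b=h_be^{F_b}$ and
$$E_b=e^{-F_b}(u_bE'-u_b'E)=\sum_{a\ne b}\big[h_bh_a'-h_b'h_a+h_ah_b(F_a'-F_b')\big]e^{F_a}.$$
This sum has $m-1$ terms, with coefficients at most $3B$ on $U_{\theta_2}$. By Cauchy's estimate, $|E_b|\le4B\exp(-\ell^{A'})$ on $|w|\le1/(2B)$. Apply the induction hypothesis to $E_b/(3B)$, with $2B,\theta_2,\theta_1$ in place of $B,\theta,\theta'$. For every $b$ it gives
$$|E_b|\le3B\exp(-\ell^{A_1+3})M\quad\text{on }U_{\theta_1}. \tag{6}$$

Fix $v\in U_{\theta'}$. Take a circle $\Gamma$ about $v$ with radius in $[1/B,2/B]$. Take also the segment from $0$ to $v$, prolonged by $3/B$ and translated sideways by at most $1/B$; if $v=0$, use any direction. The radius and translation can be chosen so that both curves stay $B^{-2}$ away from $\mathcal Z$, because each point of $\mathcal Z$ excludes a parameter interval of length only $2B^{-2}$. The segment starts in $|w|\le1/B$ and meets $\Gamma$. Both curves lie in $U_{\theta_1}$.

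Along these curves consider
$$Q=\min_b|E/u_b|=|E|\big/\max_b|u_b| .$$
This function is Lipschitz. Almost everywhere its derivative equals that of $|E/u_b|$ for some $b$ maximizing $|u_b|$. For such a $b$, (5) gives $|u_b|\ge\eta M$. By (6),
$$|(E/u_b)'|=\frac{|E_b|}{|h_b||u_b|}\le3B\eta^{-2}\exp(-\ell^{A_1+3}).$$
At the start of the segment, $Q\le e\,\eta^{-1}\exp(-\ell^{A'})$. The curves have bounded length, so integration gives $Q\le e^{-2}\exp(-\ell^A)$ on $\Gamma$. There we also have $|E|\le QM$ and $M\le e^2M(v)$. The maximum principle now gives $|E(v)|\le\exp(-\ell^A)M(v)$. ■

**The Proof of Theorem 4:** By Lemma 1, $G_x=\sum_a\pi_ae^{F_a}$ with $\pi_a\in[1/d,1]$. Here $F_a(0)=0$, each $F_a$ is real on $[0,1]$, and $|F_a'|\le Cd^2$ on $U_{\theta/2}$. These are the only properties we use. Put
$$B=d^3,\qquad k=\lceil(\log2B)^{A'(2s,2)+1}\rceil.$$

We first build a finite family of candidates. The set $U_{\theta/2}$ contains a closed Bernstein ellipse for $[0,1]$ with some parameter $\rho>1$. So the $j$th Chebyshev coefficient of $F_a'$ is real and at most $Cd^2\rho^{-j}$ in modulus. On some $U_{\theta_0}\subset U_{\theta/2}$, the $j$th Chebyshev polynomial is at most $\rho^{j/2}$ in modulus.

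A *candidate* is a sum of between $1$ and $s$ terms $\tilde\pi e^P$ such that:

- $\tilde\pi$ lies in a grid of mesh $e^{-k^4}$ in $[1/d,1]$;
- $P(0)=0$ and $\deg P'\le k^3$;
- the Chebyshev coefficients of $P'$ are integer multiples of $e^{-k^4}$ and obey the bound above.

There are $\exp(O(k^7))$ candidates, and each has $|P'|\le B$ on $U_{\theta_0}$. Truncating and rounding toward zero gives a candidate within $e^{-ck^3}$ of $G_x$ on $|w|\le1/B$. By Cauchy's estimate, its Taylor coefficients of order at most $k$ are within $e^{-k}$ of those of $G_x$.

Let $\hat G$ be the candidate whose coefficients of order at most $k$ are closest to the empirical $\hat m_j(x)$ in the maximum norm. Define $f(x)=-\log\hat G(1)$. This is a distance score with the stated running time.

By Hoeffding's inequality, with probability at least $1-e^{-d}$ we have $|\hat m_j(x)-m_j(x)|\le e^{-k}$ for all $x$ and $j\le k$. Then the coefficients of $E=G_x-\hat G$ of order at most $k$ are at most $3e^{-k}$ in modulus. Also $|E|\le2se$ on $|w|\le1/B$. Therefore
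$$|E|\le6e^{-k}+2se\,2^{-k}\quad\text{on }|w|\le1/(2B).$$
Apply Lemma 3 on $U_{\theta_0}$ with $2B$ in place of $B$, repeating a term with coefficient zero if there are fewer than $2s$ terms. All weights are at least $1/d$ and all exponentials are positive at $1$, so
$$|G_x(1)-\hat G(1)|\le d\,e^{-(\log d)^2}\max\{G_x(1),\hat G(1)\}.$$
Since $G_x(1)=p(x)$, the claim follows. ■

**The Proof of Theorem 5:** Consider a component $N(\mu,\Sigma)$ and put $S_w=(1-w)I+w\Sigma$. Near $w=0$, the expectation of (2) is $e^{F_x(w)}$, where
$$F_x(w)=-\tfrac12\log\det S_w-\tfrac w2\,(x-\mu)^TS_w^{-1}(x-\mu).$$
For $\theta=1/(2\kappa^2)$, the eigenvalues of $S_w$ have real part at least $1/(2\kappa)$ on $U_\theta$. So $F_x$ is holomorphic there, with $|F_x'|\le Cd^2$ when $|x|\le2d$. The value $e^{F_x(1)}$ is $(2\pi)^{d/2}$ times the density of the component at $x$.

The coefficient of $w^j$ in (2) is the Laguerre polynomial
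$$\sum_{i\le j}\binom{j+d/2-1}{j-i}\frac{(-D/2)^i}{i!}.$$
Its modulus is at most $(j+d+D)^j$. For $j\le d$ and $|x|\le2d$, Gaussian moment bounds show that its $L^2$ norm is at most $d^{3j}$. So by Chebyshev's inequality, $|\hat m_j-m_j|\le\delta d^{3j}$ for all $j\le k$, except with probability $k/(n\delta^2)$.

With this estimate in place of Hoeffding's inequality, the proof of Theorem 4 gives (a), after adding $\frac d2\log2\pi$ to the score.

For (b), the function $F_X(w)$ is a constant plus a Gaussian quadratic form with bounded eigenvalues. Its centered $L^2$ norm is therefore at most $C\sqrt d$. Also $|X|,|Y|\le2d$, except with probability $e^{-d}$. The proof of Theorem 3 now applies, with $b=d^3$ in Lemma 2(b). ■

**The Proof of Proposition 1:** Let $f_j(y)$ equal $1$ if $y=x_j$ and $1-w_j$ otherwise, so that $G_x=\mathbb E\prod_jf_j(X_j)$.

(a) Averaging over the flips replaces the two values of $f_j$ by $1-\eta w_j$ and $1-(1-\eta)w_j$. For $\theta=\eta/2$, both have argument less than $\pi/6$ in absolute value, so their ratios have positive real part.

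The homogenization of a strongly Rayleigh generating polynomial has no zero when all variables lie in the upper half-plane [5]. Multiplying all variables by $i$ shows the same for the right half-plane. Setting the homogenizing variable to $1$ gives $G_x\ne0$.

A 1-Lipschitz function of a strongly Rayleigh vector deviates from its mean by more than $t$ with probability at most $C\exp(-ct^2/(t+d))$ [19]. Its variance is thus $O(d)$. Averaging over the flips preserves the Lipschitz bound, and the flips add variance $O(d)$ by the Efron–Stein inequality.

(b) Let $P_j$ be the transition matrices and $u_1$ the initial law. Put $u_{j+1}=(u_jf_j)P_j/\langle u_j,f_j\rangle$, where $u_jf_j$ is the entrywise product. Then $G_x=\prod_j\langle u_j,f_j\rangle$.

For real $w_j\in[0,1]$, these maps preserve the set $K$ of probability vectors with entries at least $\eta$, and the denominators are at least $\eta$. By Birkhoff's theorem, they contract Hilbert's projective metric by the factor $(1-\eta)/(1+\eta)$. So for some $J=J(\eta)$, any composition of $J$ of them has derivative of norm at most $1/4$ on $K$.

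For complex $w_j\in U_\theta$, compare with the trajectory for the nearest real parameters. Over $J$ steps, a small deviation $\delta$ stays below $C(\delta+\theta)$ and ends below $\delta/4+C\delta^2+C\theta$. Choose $\delta$ small and then $\theta$ small. The deviation then never grows from one block of $J$ steps to the next, and no denominator vanishes.

For concentration, two copies of the chain can be coupled to meet with probability at least $\eta$ at each step. The Doob martingale of a 1-Lipschitz function therefore has increments at most $1/\eta$.

(c) For $\theta=\eta/2$, the complex measures $\nu_j=f_j\pi_j/\langle f_j,\pi_j\rangle$ have mass $1$ and total variation at most $3$. Up to a nonzero factor, $G_x$ equals $\int\prod_I(1+g_I)\,d\nu$, where $\nu$ is their product.

Expand this product and group the sets $I$ into connected families $\gamma$. The result is a polymer partition function with weights $|z_\gamma|\le(3^rc(r))^{|\gamma|}$. At most $(er^2)^t$ families of size $t$ contain a given set. For small $c(r)$ it follows that
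$$\sum_{\gamma'\text{ meeting }\gamma}|z_{\gamma'}|e^{|\gamma'|}\le|\gamma|,$$
which implies that the partition function is nonzero [15].

For small $c(r)$, the row and column sums of the Dobrushin influence matrix are also at most $1/2$. Under this condition, 1-Lipschitz functions are sub-Gaussian with variance $O(d)$ [16]. ■

**The Proof of Theorem 6:** We match moments of sums of bits, as in [9]. Let $k=\lfloor c_0\log(1/\epsilon)\rfloor$ with $c_0$ small, so that $2^k\le d^{1/20}$. Taking $\epsilon_0$ small makes $k$ large.

Form groups $g=0,\dots,k+1$ of $\lfloor d/(2k+4)\rfloor$ bits each, with means
$$a_g=\frac14+\frac g{12(k+1)}.$$
The remaining bits, at least $d/2$ of them, have mean $1/3$ and are called *spare*.

Put $v_g=\pm(-1)^g\binom{k+1}g$, so that $\sum_gv_ga_g^j=0$ for $0\le j\le k$. Let $\lambda(a)=\log((1-a)/a)$. Since $|\lambda^{(k+1)}|\ge k!$ on $[1/4,1/3]$, the common sign can be chosen so that
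$$\sum_gv_g\lambda(a_g)\ge k!\,(12(k+1))^{-k-1}\ge e^{-Ck}.$$
Put $T=\lfloor4^{-k}\sqrt d\rfloor$ and $\Gamma=T\sum_gv_g\lambda(a_g)$. For small $c_0$, we have $\sqrt{\epsilon d}\le\Gamma\le\sqrt d$.

Given $Y$, let $N_g$ count the ones of $X$ at those positions of group $g$ where $Y$ is zero. With probability $1-o(1)$, the $N_g$ are independent binomials with at least $d/(8k)$ trials each. Shifting all of them by $Tv_g$ then changes their joint law by at most $CT2^k\sqrt{k/d}\le0.01$ in total variation.

We can therefore construct $\tilde X$ with law $p$, independent of $Y$ and equal to $X$ outside these positions, whose counts are $N_g+Tv_g$ with probability at least $0.98$. In that event,
$$\log p(\tilde X)=\log p(X)-\Gamma,\qquad D(\tilde X,Y)=D(X,Y).$$

With probability at least $0.98$, the groups contribute at most $C\sqrt d$ in absolute value to $\log p(X)-\log p(Y)$. The spare bits are independent of the groups. By the local limit theorem applied to them, the following hold together with probability at least $c\Gamma/\sqrt d$:

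- the coupling succeeds;
- $\log p(X)-\log p(Y)\in[\Gamma/3,2\Gamma/3]$;
- $X$ and $Y$ agree on at least $d/10$ spare bits and differ on at least $d/10$.

Condition on such a triple. Let $A$ and $B$ count the disagreements of $Z_1$ with $Y$ at the positions where $X=Y$ and where $X\ne Y$, respectively. They are independent sums of bits, and
$$D(Y,Z_1)=A+B,\qquad D(X,Z_1)=A-B+D(X,Y).$$

Passing to $\tilde X$ changes each of the two sums by $T$ swaps. A swap replaces $2^k$ bits by $2^k$ others whose means have the same first $k$ power sums, so it preserves the first $k$ moments. For $|t|\le\pi$, the spare bits contribute a factor of modulus at most $e^{-cdt^2}$ to the characteristic function. A swap thus changes that function by at most
$$\frac{2(2^k|t|)^{k+1}}{(k+1)!}\,e^{-cdt^2}\le d^{-k/3}.$$
By Fourier inversion, the law of the two distances changes by at most $d^{2-k/3}$ in total variation.

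For $n\le d^{k/6}$, the distance lists for $(X,Y)$ and $(\tilde X,Y)$ are therefore within total variation $1/2$. Conditionally on the triple,
$$\Pr\{f(X)\ge f(Y)\}+\Pr\{f(Y)\ge f(\tilde X)\}\ge1/2 .$$
Both events are errors at a gap of at least $\Gamma/3>\epsilon\sqrt d$. The probability in Definition 2 is thus at least $c\sqrt\epsilon$, which exceeds $\epsilon$. ■

**The Proof of Theorem 7:** Write bits as $\pm1$. Let $m=\lfloor d^{1/5}\rfloor$ and let $k$ be the largest odd integer not exceeding $(\log d)/20$. Put $M=\binom mk\ge d^{c\log d}$. With independent random signs $\xi_I$, form the Kahane–Salem–Zygmund type polynomial
$$g(u)=\tau\sum_{I\subset[m],\,|I|=k}\xi_I\prod_{j\in I}u_j,\qquad\tau=\frac{10^{-k}}{4\sqrt{mM}} .$$

By Hoeffding's inequality and a union bound over the vertices, $|g|\le10^{-k}/2$ on $[-1,1]^m$ with probability $1-o(1)$. Let $\mathcal E_\pm$ be the event that this holds and that $\pm\sum_I\xi_I\ge\sqrt M/2$. Each of the two events has probability at least $1/4$.

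Assume one of them, and let $a,b\in[-2,2]^m$. The polynomial $t\mapsto g(a+tb)$ has degree at most $k$ and is bounded by $4^k10^{-k}/2$ on $[-1,1]$. By Bernstein's growth inequality, its value at $t=i$ is at most $(1+\sqrt2)^k$ times larger. Hence $|g(u)|\le1/2$ for all complex $u$ with every $|u_j|\le2$.

Let $p_\xi$ consist of $\lfloor d/m\rfloor$ independent blocks with law $2^{-m}(1+g)$, the leftover bits being uniform. A block contributes to $G_x$ the factor
$$(1+g(u))\prod_j(1-w_j/2),\qquad u_j=\frac{x_jw_j}{2-w_j}.$$
On $U_{1/3}$ we have $|u_j|\le2$, so $p_\xi$ is $1/3$-zero-free. Since $k$ is odd, on $\mathcal E_\pm$ we have
$$\pm\log\frac{p_\xi(\mathbf 1)}{p_\xi(-\mathbf 1)}\ge c\,d\,m^{-3/2}10^{-k}>\sqrt d .$$

The sample contains $N\le nd$ blocks. Let $P_\pm$ be its law when $\xi$ is conditioned on $\mathcal E_\pm$, and let $\xi'$ be an independent copy of $\xi$. The chi-square divergence of $P_\pm$ from the uniform law is
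$$\mathbb E\big[(1+\tau^2\langle\xi,\xi'\rangle)^N\ \big|\ \xi,\xi'\in\mathcal E_\pm\big]-1\ \le\ 16\,\mathbb E\big[e^{N\tau^2|\langle\xi,\xi'\rangle|}-1\big].$$
Here $\tau^2\le1/M$, and $\langle\xi,\xi'\rangle/\sqrt M$ is sub-Gaussian. So the right side tends to zero when $nd=o(\sqrt M)$.

Thus $P_+$ and $P_-$ are $o(1)$ apart in total variation. Under one of them, the rule misorders $\mathbf 1$ and $-\mathbf 1$ with probability at least $1/2-o(1)$. The same then holds for some fixed $\xi$. ■
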